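\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A randomized matrix-free interior-point method for linear optimization with linear storage and $\tilde O(nL)$ matrix--vector products in exact arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized infeasible interior-point method for linear optimization problems with $n$ variables and $m\le n$ equations. It accesses the constraint matrix only through matrix--vector products, and it stores $O(n)$ real numbers. We assume exact real arithmetic and a known bound $\omega$ on the data and on one primal-dual optimal solution. With probability at least $3/4$, the method finds a $\zeta$-optimal solution using $O(nL\log(nL))$ products and $O(n^2L\log^2(nL))$ further operations, where $L=\lceil\log_2(2n\omega/\zeta)\rceil$. No other condition measure enters.

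Up to logarithmic factors, one digit of accuracy therefore costs as much as one full conjugate gradient run of order $n$, in the same storage. For $m$ proportional to $n$, solving each Newton system of a short-step method by conjugate gradients gives only $O(n^{1.5}L)$ products.

The result extends to convex quadratic and monotone complementarity problems and, if spectral decompositions are allowed, to semidefinite optimization. All bounds count real numbers and real operations, not bits.
\end{abstract}

\section{Introduction}
Inexact interior-point methods (IPMs) are intended for linear optimization problems (LOPs) whose Newton systems are too large to factorize. They replace the factorization by an iterative solver, usually the conjugate gradient method (CG)~\cite{HS}, which keeps a few vectors and only multiplies by the constraint matrix $A\in\Real^{m\times n}$ and its transpose. Such methods are called matrix-free~\cite{GondzioMF}.

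Their theory has concentrated on outer iterations. With $L$ denoting the number of digits required, Mizuno and Jarre~\cite{MJ} proved an $O(n^2L)$ bound for an inexact infeasible IPM. Iida and Yamashita~\cite{IY} obtained $O(n^{1.5}L)$ by searching along arcs. The $O(\sqrt nL)$ bound of feasible methods~\cite{Renegar} also tolerates inexact solves~\cite{GondzioInexact}, and a self-dual embedding supplies a feasible start~\cite{YTM}.

As Iida and Yamashita point out, fewer iterations need not mean less computation. What matters in the end is the total number of matrix--vector products. Without assumptions on conditioning, the guarantee for CG is termination within $m$ steps in exact arithmetic. This gives $O(m\sqrt nL)$ products in total, or $\tilde O(m^{1.5}L)$ with the barrier of Lee and Sidford~\cite{LS}. For $m$ proportional to $n$, both bounds are of order $n^{1.5}L$. We know of no better bound for a method that works with a few vectors. Restarted first-order methods also use linear storage, but their bounds are polynomial in a Hoffman-type condition measure~\cite{AHLL}.

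More is known when storage is not restricted. An explicit preconditioner can be learned across iterations~\cite{Vladu}. LOPs can be solved in essentially the time of a matrix multiplication~\cite{CLS,JKZ}, for which the best announced exponent is $9/4$~\cite{OpenAI}. These methods store dense matrices. Sparse linear equations can be solved faster than dense ones~\cite{EGGSV,PV,Kelner}. Ghadiri, Peng and Vempala~\cite{GPV} carried this over to $p$-norm regression and named sparse LOPs as a further target.

We show that the factor $\sqrt n$ can be replaced by a logarithm while keeping linear storage. Suppose that an optimal solution exists, that a bound $\omega$ on it and on the data is known, and that arithmetic is exact. Put $L=\lceil\log_2(2n\omega/\zeta)\rceil$. Theorem~\ref{thm_main} states that a randomized method finds a $\zeta$-optimal solution with probability at least $3/4$ using
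\[
O(nL\log(nL))\text{ products},\qquad O(n^2L\log^2(nL))\text{ other operations},
\]
and $O(n)$ stored real numbers. When $A$ has $O(n)$ nonzeros, this is $\tilde O(n^2L)$ operations in storage proportional to the input. For polynomial accuracy and $m$ proportional to $n$, the number of products is optimal up to logarithmic factors, since linear equations already need that many~\cite{BHSW}.

The proof has two parts.
\begin{enumerate}
\item After a strongly graded diagonal scaling, the search directions of CG approach those of Gaussian elimination. As a result, \emph{one} CG run of $2n$ steps solves $n$ systems with a common matrix, to any prescribed accuracy, and delivers the solutions one at a time. The right-hand sides must be fixed in advance and must form a matrix with fast products.
\item The barrier parameter can be divided by four using $\tilde O(n)$ systems of exactly this kind. Their right-hand sides are random columns of a Hadamard matrix. Each solution is used for one inner product and then discarded.
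\end{enumerate}

The closest earlier work is that of Jiang, Kyng and Z\"ocklein~\cite{JKZ}. From them we take the idea of freezing the scaling during a long step, parametrizing by the difference of the scaled primal and dual variables, and running mirror descent toward a point of $\ell_1$ norm $O(n)$. Lemma~\ref{lem_energy} is a variant of their co-coercivity inequality. Their method forms a dense inverse and samples its coordinates adaptively, and the two steps above remove both requirements.

Several other ingredients are known. Elimination is a conjugate direction method~\cite{HS}, and eigenvectors of graded matrices decay away from the diagonal~\cite{BD}. Measuring progress by the scaled size of an unknown solution is in the spirit of Chubanov~\cite{Chubanov}. Our weight update is the signed exponentiated gradient method~\cite{KW} in the product form of~\cite{CMS}. Rounding after a random shift, in order to remove an unwanted dependence, is due to Saks and Zhou~\cite{SZ}.

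Section~\ref{sec_prelim} fixes the problem and the model of computation. Section~\ref{sec_method} describes the method, and Section~\ref{sec_proof} analyzes it. Section~\ref{sec_ext} treats quadratic, complementarity and semidefinite problems. Section~\ref{sec_concl} discusses what remains open.

\subsection{Notations}
We write $e$ for the all-ones vector, $e^j$ for the $j$th unit vector, and $u\circ v$ for the componentwise product. For a vector $x$, we put $X=\diag(x)$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The subvectors with indices below and above $j$ are $x_{<j}$ and $x_{>j}$. The symbol $\norm{\cdot}$ means the Euclidean norm or its operator norm, and $\norm{x}_C=(x^\top Cx)^{1/2}$. The notation $\tilde O$ hides powers of $\log(nL)$.

\section{Preliminaries}\label{sec_prelim}
Let $A\in\Real^{m\times n}$ with $m\le n$ and $n\ge2$. We study the primal-dual pair
\begin{equation}\label{eq_lop}
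\min\{c^\top x : Ax=b,\ x\ge0\},\qquad
\max\{b^\top y : A^\top y+s=c,\ s\ge0\}.
\end{equation}
The residuals are $r_b=Ax-b$ and $r_c=A^\top y+s-c$. Fix $\zeta\in(0,1]$. As in~\cite{IY}, a point $(x,y,s)$ is \emph{$\zeta$-optimal} if
\[
(x,s)\ge0,\qquad x^\top s/n\le\zeta,\qquad \norm{(r_b,r_c)}\le\zeta .
\]

\begin{assumption}\label{ass}
The pair \eqref{eq_lop} has an optimal solution $(x^*,y^*,s^*)$, and we know a number
$\omega\ge\max\{1,\norm A,\norm b,\norm c,\norm{(x^*,y^*)}\}$.
\end{assumption}

We need neither full row rank nor a strictly feasible point. From now on, $L=\lceil\log_2(2n\omega/\zeta)\rceil$. For integer data of binary length $L_0$, one may take $\omega=2^{O(L_0)}$, so that $\zeta=2^{-O(L_0)}$ gives $L=O(L_0)$.

Our model is the one in which CG terminates finitely. A register holds one real number. An \emph{operation} is an exact addition, subtraction, multiplication, division or comparison, or a uniform draw from a finite range of integers. A \emph{product} is a multiplication of a vector by $A$ or $A^\top$. \emph{Storage} is the number of registers, apart from whatever represents $A$. A real register can hold arbitrarily many digits. Our method does not pack and unpack data in this way, but it does rely on exact arithmetic, and we make no claim about storage in bits.

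We first apply a standard primal-dual regularization (see, e.g.,~\cite{GondzioMF}). Let
\begin{equation}\label{eq_reg}
\delta=\frac{\zeta}{2\omega},\qquad Q=\delta I+\frac1\delta A^\top A,\qquad q=c-\frac1\delta A^\top b,\qquad \Gamma=\frac{3\omega^2}{\delta}.
\end{equation}
Multiplying by $Q$ takes two products and $O(n)$ operations. Moreover,
\begin{equation}\label{eq_Q}
\Gamma\ge1,\qquad \norm Q\le\Gamma,\qquad\norm q\le\Gamma,\qquad x^\top Qx\ge\Gamma^{-1}\norm x^2\quad\text{for all }x .
\end{equation}
Since $Q$ is positive definite, the complementarity problem
\begin{equation}\label{eq_lcp}
s=Qx+q,\qquad (x,s)\ge0,\qquad x^\top s=0
\end{equation}
has a unique solution $(x^\sharp,s^\sharp)$. This holds even without symmetry of $Q$~\cite[Section~3.1]{CPS}. From $(x^\sharp)^\top Qx^\sharp=-q^\top x^\sharp$ and \eqref{eq_Q}, we get
\begin{equation}\label{eq_size}
\|x^\sharp\|\le\Gamma^2,\qquad\|s^\sharp\|\le2\Gamma^3 .
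\end{equation}
The next lemma shows that it is enough to approximate $x^\sharp$.

\begin{lemma}\label{lem_reg}
Suppose that $\|\hat x-x^\sharp\|\le\varepsilon:=\zeta/(14\omega\Gamma)$. Put
\[
\hat z=\hat x-(Q\hat x+q),\qquad x=\hat z_+,\qquad s=\hat z_-,\qquad y=(b-A\hat x)/\delta .
\]
Then $(x,s)\ge0$, $x^\top s=0$ and $\norm{(r_b,r_c)}\le\zeta$.
\end{lemma}
\begin{proof}
Let $y^\sharp=(b-Ax^\sharp)/\delta$. Then $s^\sharp=c+\delta x^\sharp-A^\top y^\sharp$, so the residuals of $(x^\sharp,y^\sharp,s^\sharp)$ are $(-\delta y^\sharp,\delta x^\sharp)$. Both $(x^\sharp,s^\sharp)$ and $(x^*,s^*)$ are nonnegative and complementary. Hence
\begin{equation}\label{eq_tikh}
0\ge(x^\sharp-x^*)^\top(s^\sharp-s^*)=\delta(x^\sharp)^\top(x^\sharp-x^*)+\delta(y^\sharp)^\top(y^\sharp-y^*).
\end{equation}
It follows that $\|(x^\sharp,y^\sharp)\|\le\omega$, so these residuals have norm at most $\zeta/2$.

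We have $\|\hat z-(x^\sharp-s^\sharp)\|\le2\Gamma\varepsilon$. Taking positive or negative parts is nonexpansive, so $\|x-x^\sharp\|$ and $\|s-s^\sharp\|$ are at most $2\Gamma\varepsilon$. Also $\|y-y^\sharp\|\le\Gamma\varepsilon$. Passing to $(x,y,s)$ therefore changes the residuals by at most $7\omega\Gamma\varepsilon=\zeta/2$.
\end{proof}

The method for approximating $x^\sharp$ uses only \eqref{eq_Q}. Appending an identity block to $Q$ and zeros to $q$ preserves \eqref{eq_Q} and appends zeros to $x^\sharp$ and $s^\sharp$. After at most doubling $n$, we may thus assume that $n$ is a power of two.

Let $H\in\{-1,1\}^{n\times n}$ be the Sylvester--Hadamard matrix. Multiplying by $H$ or $H^\top$ takes $O(n\log n)$ operations and $O(n)$ storage. A uniformly random column $g$ of $H$ satisfies
\begin{equation}\label{eq_flat}
\norm g_\infty=1,\qquad \Ex\,gg^\top=I .
\end{equation}

\section{The proposed method}\label{sec_method}
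We describe the linear solver first and then the IPM that calls it.

\subsection{Many systems from one CG run}
Let $M\in\Real^{n\times n}$ be symmetric with $I\preceq M\preceq\beta^2I$, where $\beta\ge1$. Let $\Pi\in\Real^{n\times p}$ satisfy $\norm\Pi\le1$. We wish to solve $M\xi=\Pi e^j$ for $j=1,\dots,p$, each with residual at most $\nu\in(0,1]$. Put $\ell=n+p$ and
\begin{equation}\label{eq_C}
\eta=\frac{\nu}{12\beta},\quad
C=2\begin{bmatrix}M&-\eta\Pi\\-\eta\Pi^\top&I\end{bmatrix},\quad
\theta=\frac{\eta^2}{240\beta^2\ell},\quad
D=\diag(\theta,\theta^2,\dots,\theta^\ell).
\end{equation}
Algorithm~\ref{alg_cg} is ordinary CG for the matrix $DCD$ and the right-hand side $e$. The solution of that system is not used. The output is read from the search directions.

\begin{algorithm}[ht]
\caption{CG as a stream of solutions}\label{alg_cg}
\begin{algorithmic}[1]
\Require Routines for multiplying by $M$, $\Pi$, $\Pi^\top$, and the numbers $\beta,\nu$.
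\Ensure $\xi^1,\dots,\xi^p$, one at a time.
\State $r\gets e$, $d\gets e$
\For{$i=1,\dots,\ell$}
\State If $i>n$, output $\xi^{i-n}=(Dd)_{<n+1}/(\eta\,(Dd)_i)$.
\State $f\gets DCDd$, \quad $r'\gets r-\dfrac{r^\top r}{d^\top f}f$, \quad $d\gets r'+\dfrac{(r')^\top r'}{r^\top r}d$, \quad $r\gets r'$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The interior-point iteration}
The outer iterates $(x^k,s^k)>0$ satisfy $x^k\circ s^k=\mu_ke$, but they need not satisfy $s=Qx+q$. Fix $k$ and substitute $x=X^ku$ and $s=S^kv$. The equation in \eqref{eq_lcp} becomes $v=\tilde Qu+\tilde q$, where
\[
\tilde Q=\frac1{\mu_k}X^kQX^k,\qquad \tilde q=\frac1{\mu_k}X^kq .
\]
Let $(u^\sharp,v^\sharp)$ be the solution of \eqref{eq_lcp} in these variables, and put $z^\sharp=u^\sharp-v^\sharp$. In place of a neighborhood of the central path, we maintain the inequality
\begin{equation}\label{eq_inv}
e^\top u^\sharp+e^\top v^\sharp=\sum_{i=1}^n\left(\frac{x_i^\sharp}{x_i^k}+\frac{s_i^\sharp}{s_i^k}\right)\le N:=8n .
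\end{equation}
It implies $\|z^\sharp\|_1\le N$. The method never needs to evaluate it.

For $z\in\Real^n$, define a positive trial point by
\[
u(z)=z_++\psi(z),\qquad v(z)=z_-+\psi(z),\qquad \psi(z)_i=\frac{2}{2+|z_i|}.
\]
Then $u(z)-v(z)=z$ and
\begin{equation}\label{eq_prod}
u(z)_i\,v(z)_i=1+\frac{z_i^2}{(2+|z_i|)^2}\in[1,2].
\end{equation}
Put $B=I+\tilde Q$. The residual of the trial point and the step that removes it are
\begin{equation}\label{eq_newton}
r(z)=v(z)-\tilde Qu(z)-\tilde q,\qquad \Delta(z)=B^{-1}r(z).
\end{equation}
Indeed, $(u(z)+\Delta(z),\,v(z)-\Delta(z))$ satisfies the scaled equation. Since $x^\top Bx\ge\norm x^2$ for all $x$,
\begin{equation}\label{eq_beta}
I\preceq B^\top B\preceq\beta_k^2I,\qquad \beta_k:=1+\Gamma(e^\top x^k)^2/\mu_k .
\end{equation}

The method does not compute $\Delta(z)$. It approximates the single number $g^\top\Delta(z)$ for a random column $g$ of $H$. If $B^\top B\xi=g$, this number equals $(B\xi)^\top r(z)$. The system for $\xi$ does not involve $z$, so Algorithm~\ref{alg_cg} can be used.

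We set
\begin{equation}\label{eq_par}
K=\left\lceil\log_2\frac{4n\Gamma^4}{\varepsilon}\right\rceil,\quad
T=576\,n\lceil\log_2(16nK)\rceil,\quad
h=\frac1{5760\,n},\quad G=8KT .
\end{equation}
Let $\clip(a)$ be the point of $[-\frac12,\frac12]$ nearest to $a$. For $\chi\in[0,1)$, define
\[
\rd(a,\chi)=h\left\lfloor\clip(a)/h+\chi\right\rfloor .
\]
Because $1/(2h)$ is an integer, $|\rd(a,\chi)|\le\frac12$. Bisection finds this value in $O(\log n)$ operations. The complete method is Algorithm~\ref{alg_main}.

\begin{algorithm}[ht]
\caption{The linear-storage infeasible interior-point method}\label{alg_main}
\begin{algorithmic}[1]
\Require $Q,q,\Gamma$ satisfying \eqref{eq_Q}, and $\varepsilon\in(0,1)$.
\Ensure An approximation $\hat x$ of $x^\sharp$.
\State $x^0\gets\Gamma^3e$, \quad $\mu_0\gets\Gamma^6$
\For{$k=0,\dots,K-1$}
\State $w^+\gets e$, \quad $w^-\gets e$, \quad $\bar u\gets0$
\For{$t=1,\dots,T$}
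\If{$n$ divides $t-1$}
\State Draw independent uniform columns $g^t,\dots,g^{t+n-1}$ of $H$, stored as indices.
\State $\Pi\gets\frac1n[g^t,\dots,g^{t+n-1}]$ (not formed explicitly)
\State Start Algorithm~\ref{alg_cg} with $M=B^\top B$, $\Pi$, $\beta=\beta_k$, $\nu=h/(nG)$.
\EndIf
\State $z^t\gets N(w^+-w^-)/(e^\top w^++e^\top w^-)$, \quad $\bar u\gets\bar u+u(z^t)/T$
\State Run Algorithm~\ref{alg_cg} until its next output $\xi$.
\State $\tilde a_t\gets n\,(B\xi)^\top r(z^t)/(9N)$
\State Draw $\chi_t$ uniformly from $\{0,\frac1G,\dots,\frac{G-1}G\}$ and set $\alpha_t\gets\rd(\tilde a_t,\chi_t)$.
\State $w^+\gets w^+\circ(e+\alpha_tg^t)$, \quad $w^-\gets w^-\circ(e-\alpha_tg^t)$
\EndFor
\State $x^{k+1}\gets\frac12x^k\circ\bar u$, \quad $\mu_{k+1}\gets\mu_k/4$
\EndFor
\State With the scaling for $k=K$, solve $B^\top B\hat u=-B^\top\tilde q$ by at most $n$ CG steps.
\State \Return $\hat x=X^K\hat u$
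\end{algorithmic}
\end{algorithm}

\section{Theoretical proof}\label{sec_proof}
The analysis rests on two propositions. The first concerns the linear solver.

\begin{proposition}\label{prop_stream}
Algorithm~\ref{alg_cg} never divides by zero, and
\[
\norm{M\xi^j-\Pi e^j}\le\nu\qquad(j=1,\dots,p).
\]
It uses $O(n+p)$ storage. Each of its $n+p$ steps takes one multiplication by each of $M$, $\Pi$ and $\Pi^\top$, and $O(n+p)$ further operations.
\end{proposition}

For example, with $\Pi=I$, all columns of $M^{-1}$ are obtained to any prescribed accuracy from $2n$ multiplications by $M$. Before proving the proposition, we show that grading makes the CG directions almost triangular.

\begin{lemma}\label{lem_graded}
Let $C\in\Real^{\ell\times\ell}$ be symmetric with $I\preceq C\preceq\kappa^2I$, where $\kappa\ge1$. Let $\epsilon\in(0,1]$, $\theta=\epsilon/(60\kappa^2\ell)$ and $D=\diag(\theta,\dots,\theta^\ell)$. Then CG for the matrix $DCD$ and the right-hand side $e$, started at zero, generates $\ell$ nonzero search directions $d^1,\dots,d^\ell$. The vectors $p^j=Dd^j/\norm{Dd^j}_C$ satisfy
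\[
\|p^j_{>j}\|\le\epsilon,\qquad\|(Cp^j)_{<j}\|\le\epsilon .
\]
\end{lemma}
\begin{proof}
Put $\hat C=DCD$ and $\rho=\kappa\theta\le1/(60\ell)$. Let $\lambda_1\ge\dots\ge\lambda_\ell$ be the eigenvalues of $\hat C$, with orthonormal eigenvectors $f^1,\dots,f^\ell$.

First, we locate the eigenpairs. From $D^2\preceq\hat C\preceq\kappa^2D^2$ we have $\theta^{2j}\le\lambda_j\le\kappa^2\theta^{2j}$. In particular,
\begin{equation}\label{eq_sep}
\sqrt{\lambda_l/\lambda_j}\le\rho^{\,l-j}\qquad(l>j).
\end{equation}
Using also $\hat C^{-1}\succeq\kappa^{-2}D^{-2}$, we obtain for every $i$
\[
\theta^{2i}(f^j_i)^2\le\lambda_j\le\kappa^2\theta^{2j},\qquad
\kappa^{-2}\theta^{-2i}(f^j_i)^2\le\lambda_j^{-1}\le\theta^{-2j}.
\]
Thus $|f^j_i|\le\kappa\theta^{|i-j|}\le\rho^{|i-j|}$ for $i\ne j$, and $\sum_{i\ne j}|f^j_i|\le3\rho\le0.05$. We may therefore choose the signs so that $0.9\le e^\top f^j\le1.05$.

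The vectors $\phi^j=Df^j/\sqrt{\lambda_j}$ are orthonormal in the inner product defined by $C$, and $C\phi^j=\sqrt{\lambda_j}D^{-1}f^j$. Hence $|\phi^j_i|\le\theta|f^j_i|$ for $i>j$, and $|(C\phi^j)_i|\le\rho|f^j_i|$ for $i<j$. This gives
\begin{equation}\label{eq_tri}
\|\phi^j_{>j}\|\le\rho,\qquad\|(C\phi^j)_{<j}\|\le\rho .
\end{equation}

Next, we describe the Krylov spaces $\mathcal K_j=\operatorname{span}\{e,\hat Ce,\dots,\hat C^{j-1}e\}$. The eigenvalues are distinct and $e^\top f^l\ne0$ for all $l$, so $\dim\mathcal K_j=j$ for $j\le\ell$. By the basic properties of CG~\cite{HS}, the method runs for $\ell$ steps, its directions are $\hat C$-conjugate, and $d^1,\dots,d^j$ span $\mathcal K_j$. Consequently, $p^j$ lies in $D\mathcal K_j$ and is $C$-orthogonal to $D\mathcal K_{j-1}$.

Put $\tau_l=\sqrt{\lambda_l}\,e^\top f^l$ and $\pi_j(\lambda)=\prod_{i<j}(1-\lambda/\lambda_i)$, and define
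\[
\hat\phi^j=\frac{D\pi_j(\hat C)e}{\tau_j\pi_j(\lambda_j)}
=\phi^j+\sum_{l>j}\frac{\tau_l\pi_j(\lambda_l)}{\tau_j\pi_j(\lambda_j)}\phi^l .
\]
Since $\pi_i$ has degree $i-1$, the vectors $\hat\phi^1,\dots,\hat\phi^j$ span $D\mathcal K_j$. By \eqref{eq_sep}, we have $\pi_j(\lambda_j)\ge0.99$. For $l>j$, we also have $0<\pi_j(\lambda_l)\le1$ and $0<\tau_l/\tau_j\le1.2\rho^{\,l-j}$. Therefore
\begin{equation}\label{eq_close}
\|\hat\phi^j-\phi^j\|_C\le2\rho .
\end{equation}

Lastly, we compare $p^j$ with $\phi^j$. Write $p^j=\sum_{i\le j}y_i\hat\phi^i$. By \eqref{eq_close},
\[
\Big\|p^j-\sum_{i\le j}y_i\phi^i\Big\|_C\le2\rho\sqrt\ell\norm y\le\tfrac12\norm y .
\]
Hence $\norm y\le2$, and the component of $p^j$ in $\operatorname{span}\{\phi^l:l>j\}$ has $C$-norm at most $4\rho\sqrt\ell$. For $i<j$, orthogonality to $\hat\phi^i$ and \eqref{eq_close} give $|(p^j)^\top C\phi^i|\le2\rho$. With $\sigma=(p^j)^\top C\phi^j\in[-1,1]$, we conclude that
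\[
\|p^j-\sigma\phi^j\|_C\le6\rho\sqrt\ell .
\]
Every vector $x$ satisfies $\norm x\le\norm x_C$ and $\norm{Cx}\le\kappa\norm x_C$. Together with \eqref{eq_tri}, this bounds both quantities in the statement by $7\kappa\rho\sqrt\ell\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_stream}]
The cost and storage can be read from the algorithm. Since $\eta\le1/12$, the matrix in \eqref{eq_C} satisfies $I\preceq C\preceq4\beta^2I$. Lemma~\ref{lem_graded} applies with $\kappa=2\beta$ and $\epsilon=\eta^2$.

Fix $j$ and split $p^{n+j}=(p',p'')\in\Real^n\times\Real^p$. This vector has Euclidean norm between $1/(2\beta)$ and $1$. The first $n$ components of $Cp^{n+j}$ give
\begin{equation}\label{eq_head}
\norm{Mp'-\eta\Pi p''}\le\eta^2,\qquad\text{and hence}\qquad\norm{p'}\le2\eta .
\end{equation}
The next $j-1$ components give $\|p''_{<j}\|\le\eta\norm{p'}+\eta^2\le3\eta^2$. The lemma also gives $\|p''_{>j}\|\le\eta^2$. Therefore
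\[
\|p''-p''_je^j\|\le4\eta^2\le\eta,\qquad |p''_j|\ge\frac1{2\beta}-3\eta\ge\frac1{4\beta}.
\]
The output is $\xi^j=p'/(\eta p''_j)$, which is thus well defined. By \eqref{eq_head},
\[
\|M\xi^j-\Pi e^j\|\le\frac{\eta^{-1}\norm{Mp'-\eta\Pi p''}+\|p''-p''_je^j\|}{|p''_j|}\le8\beta\eta\le\nu .\qedhere
\]
\end{proof}

Each call in Algorithm~\ref{alg_main} is legitimate, by \eqref{eq_beta} and because $\Pi$ has Frobenius norm one. The weights $w^\pm$ and the iterates $x^k$ stay positive. Algorithm~\ref{alg_main} is therefore well defined for every outcome of its random choices. The second proposition shows that it makes progress.

\begin{proposition}\label{prop_step}
Condition on the first $k$ outer iterations, and suppose that \eqref{eq_inv} holds for $k$. Then \eqref{eq_inv} holds for $k+1$ with probability at least $1-1/(4K)$.
\end{proposition}

We prepare four lemmas, all under the hypothesis of this proposition. The quantity to be controlled is
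\[
\Phi(z)=v(z)^\top u^\sharp+u(z)^\top v^\sharp\ge0 .
\]

\begin{lemma}\label{lem_energy}
For every $z$,
\[
\Delta(z)^\top(z-z^\sharp)+\norm{\Delta(z)}^2\le2n-\Phi(z).
\]
If $\norm z_1\le N$, then $\norm{\Delta(z)}\le3N$.
\end{lemma}
\begin{proof}
We omit the argument $z$. Both $(u+\Delta,v-\Delta)$ and $(u^\sharp,v^\sharp)$ satisfy the scaled equation, and $x^\top\tilde Qx\ge0$ for all $x$. Using $(u^\sharp)^\top v^\sharp=0$, we get
\begin{align*}
0&\le(u+\Delta-u^\sharp)^\top(v-\Delta-v^\sharp)\\
&=u^\top v-\Phi-\Delta^\top(z-z^\sharp)-\norm\Delta^2\\
[\because\eqref{eq_prod}]\quad&\le2n-\Phi-\Delta^\top(z-z^\sharp)-\norm\Delta^2 .
\end{align*}
If $\norm z_1\le N$, this yields $\norm\Delta^2\le2n+2N\norm\Delta$, and so $\norm\Delta\le3N$.
\end{proof}

The next lemma is the regret bound of~\cite{CMS} in our notation. It holds for arbitrary step sizes.

\begin{lemma}\label{lem_regret}
Let $z^1,\dots,z^T$ be generated by the weight updates of Algorithm~\ref{alg_main} from any $\alpha_t\in[-\frac12,\frac12]$ and $g^t\in\{-1,1\}^n$. Put
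\[
\sigma_t=\frac{(g^t)^\top(z^t-z^\sharp)}{N},\qquad Y_t=\alpha_t\sigma_t+\alpha_t^2 .
\]
Then $\|z^t\|_1\le N$, $|\sigma_t|\le2$ and $\sum_{t=1}^TY_t\ge-\ln(2n)$.
\end{lemma}
\begin{proof}
The first two claims follow from the positivity of the weights and from \eqref{eq_inv}. The total weight $W=e^\top w^++e^\top w^-$ starts at $2n$, and step $t$ multiplies it by $1+\alpha_t(g^t)^\top z^t/N$. Its final value therefore satisfies
\[
\ln W\le\ln(2n)+\frac1N\sum_t\alpha_t(g^t)^\top z^t .
\]
On the other hand, $W$ is at least each single weight, and $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$. Thus
\[
\ln W\ge\Big\|\sum_t\alpha_tg^t\Big\|_\infty-\sum_t\alpha_t^2
\ge\frac1N\sum_t\alpha_t(g^t)^\top z^\sharp-\sum_t\alpha_t^2 .
\]
Comparing the two bounds proves the last claim.
\end{proof}

The error in an output of Algorithm~\ref{alg_cg} depends on all columns of $\Pi$, including those not yet used. A martingale argument therefore does not apply directly. We introduce the \emph{ideal loop}, which uses the same $g^t$ and $\chi_t$ as the inner loop but replaces $\tilde a_t$ by
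\[
a_t=\frac{(g^t)^\top\Delta(z^t)}{9N}.
\]
In the ideal loop, $z^t$ is a function of the pairs $(g^i,\chi_i)$ with $i<t$.

\begin{lemma}\label{lem_couple}
With probability at least $1-1/(8K)$, the actual and ideal loops generate the same $z^t$ and $\alpha_t$ for all $t$.
\end{lemma}
\begin{proof}
Call step $t$ of the ideal loop \emph{critical} if $\clip(a_t)/h+\chi_t$ is within $1/(3G)$ of an integer. The variable $\chi_t$ is independent of $a_t$, and at most one of its $G$ values makes the step critical. So a critical step occurs with probability at most $T/G=1/(8K)$.

Suppose that no step is critical and that the loops agree before step $t$. Then they have the same $z^t$. By \eqref{eq_newton}, we have $\tilde a_t=(nM\xi)^\top\Delta(z^t)/(9N)$. Proposition~\ref{prop_stream} gives $\|nM\xi-g^t\|\le h/G$, so Lemma~\ref{lem_energy} gives $|\tilde a_t-a_t|\le h/(3G)$. Since $\clip$ is nonexpansive and the step is not critical, $\rd(\tilde a_t,\chi_t)=\rd(a_t,\chi_t)$. The claim follows by induction.
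\end{proof}

\begin{lemma}\label{lem_mart}
With probability at least $1-1/(8K)$, the ideal loop satisfies $\frac1T\sum_{t=1}^T\Phi(z^t)\le4n$.
\end{lemma}
\begin{proof}
We have $|Y_t|\le\frac52|\alpha_t|\le\frac54$, and $\exp(Y)\le1+Y+Y^2$ for $Y\le\frac54$. Hence
\[
\exp(Y_t)\le1+\alpha_t\sigma_t+\tfrac{29}4\alpha_t^2 .
\]
Every real $a$ satisfies $|\clip(a)-a|\le a^2/2$. Also $|\alpha_t-\clip(a_t)|\le h$ and $|\alpha_t+\clip(a_t)|\le1$. It follows that $\alpha_t\sigma_t\le a_t\sigma_t+a_t^2+2h$ and $\alpha_t^2\le a_t^2+h$. Therefore
\begin{equation}\label{eq_exp}
\exp(Y_t)\le1+a_t\sigma_t+9a_t^2+10h .
\end{equation}
Let $\Ex_t$ denote expectation given the pairs $(g^i,\chi_i)$ with $i<t$. Since $10h=n/(9N^2)$, we obtain
\begin{align*}
[\because\eqref{eq_flat},\eqref{eq_exp}]\quad
\Ex_t\exp(Y_t)&\le1+\frac{\Delta(z^t)^\top(z^t-z^\sharp)+\norm{\Delta(z^t)}^2+n}{9N^2}\\
[\because\text{Lemma~\ref{lem_energy}}]\quad
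&\le\exp\left(\frac{3n-\Phi(z^t)}{9N^2}\right).
\end{align*}
Taking these expectations successively, we see that
\[
\exp\left(\sum_tY_t+\sum_t\frac{\Phi(z^t)-3n}{9N^2}\right)
\]
has mean at most one. By Markov's inequality, it is at most $8K$ with probability at least $1-1/(8K)$. In that event, Lemma~\ref{lem_regret} and \eqref{eq_par} give
\[
\sum_t(\Phi(z^t)-3n)\le9N^2\ln(16nK)=576n^2\ln(16nK)\le nT .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_step}]
With probability at least $1-1/(4K)$, the conclusions of Lemmas~\ref{lem_couple} and~\ref{lem_mart} both hold. By \eqref{eq_prod} and the convexity of the reciprocal,
\[
\frac1T\sum_tv(z^t)_i\ge\frac1T\sum_t\frac1{u(z^t)_i}\ge\frac1{\bar u_i}.
\]
The new iterate has $x_i^{k+1}=x_i^k\bar u_i/2$ and $s_i^{k+1}=\mu_{k+1}/x_i^{k+1}=s_i^k/(2\bar u_i)$. Hence
\[
\sum_{i=1}^n\left(\frac{x_i^\sharp}{x_i^{k+1}}+\frac{s_i^\sharp}{s_i^{k+1}}\right)
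=2\sum_{i=1}^n\left(\frac{u_i^\sharp}{\bar u_i}+\bar u_iv_i^\sharp\right)
\le\frac2T\sum_t\Phi(z^t)\le8n .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass} hold and let $\zeta\in(0,1]$. In exact real arithmetic, Algorithm~\ref{alg_main} applied to \eqref{eq_reg}, followed by the recovery in Lemma~\ref{lem_reg}, returns a $\zeta$-optimal solution of \eqref{eq_lop} with probability at least $3/4$. Every run uses
\[
O(nL\log(nL))\text{ products},\qquad O(n^2L\log^2(nL))\text{ further operations},
\]
and $O(n)$ storage.
\end{theorem}
\begin{proof}
Since $x^0=s^0=\Gamma^3e$, the bound \eqref{eq_size} gives \eqref{eq_inv} for $k=0$. By Proposition~\ref{prop_step}, inequality \eqref{eq_inv} holds for $k=K$ with probability at least $3/4$. Assume that it does.

In the last scaling, $B\hat u=-\tilde q$, so $\hat v:=\tilde Q\hat u+\tilde q$ equals $-\hat u$. The inner product of two vectors is at most a quarter of the squared norm of their sum. Therefore
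\begin{align*}
\Gamma^{-1}\|\hat x-x^\sharp\|^2
&\le(\hat x-x^\sharp)^\top Q(\hat x-x^\sharp)=\mu_K(\hat u-u^\sharp)^\top(\hat v-v^\sharp)\\
&\le\frac{\mu_K}4\|u^\sharp+v^\sharp\|^2\le16n^2\Gamma^64^{-K}.
\end{align*}
By \eqref{eq_par}, we get $\|\hat x-x^\sharp\|\le\varepsilon$, and Lemma~\ref{lem_reg} applies.

It remains to count the work. We have $K=O(L)$ and $T=O(n\log(nL))$. An outer iteration contains $T/n$ runs of Algorithm~\ref{alg_cg}, each of at most $2n$ steps, and $T$ weight updates. The matrix $n\Pi$ is $H$ times a zero-one matrix with one nonzero per column. Multiplying by $\Pi$ or $\Pi^\top$ thus takes $O(n\log n)$ operations. Each CG step and each weight update then costs $O(1)$ products and $O(n\log n)$ operations. There are $O(KT)$ of them, including the final solve.

At any time the method holds $n$ column indices and a constant number of vectors of length $O(n)$.
\end{proof}

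Two products suffice to test $\zeta$-optimality. Repeating the method until the test succeeds therefore gives an answer that is always correct, with the same storage and the same bounds on work in expectation. If $A$ is given by its nonzero entries, the total is $\tilde O(n(\nnz(A)+n)L)$ operations.

\section{Extensions}\label{sec_ext}

\subsection{Quadratic and complementarity problems}
Let $P\in\Real^{n\times n}$ satisfy $x^\top Px\ge0$ for all $x$. We do not require symmetry. Consider
\begin{equation}\label{eq_mixed}
Ax=b,\qquad A^\top y+s-Px=c,\qquad(x,s)\ge0,\qquad x^\top s=0 .
\end{equation}
For symmetric $P$, these are the optimality conditions of a convex quadratic problem. For $m=0$, they form a monotone linear complementarity problem.

\begin{theorem}\label{thm_qp}
Suppose that \eqref{eq_mixed} has a solution satisfying the bounds of Assumption~\ref{ass}, and that $\norm P\le\omega$. Then Theorem~\ref{thm_main} holds for \eqref{eq_mixed}, with $r_c=A^\top y+s-Px-c$ and with multiplications by $P$ and $P^\top$ counted as products.
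\end{theorem}
\begin{proof}
Add $P$ to the matrix $Q$ in \eqref{eq_reg}. The bounds \eqref{eq_Q} remain valid, and the analysis of Algorithm~\ref{alg_main} used nothing else. In Lemma~\ref{lem_reg}, the right-hand side of \eqref{eq_tikh} gains the nonnegative term $(x^\sharp-x^*)^\top P(x^\sharp-x^*)$, so its consequence is unchanged. The final change of the residuals is at most $(2\omega+\omega+2+2\omega)\Gamma\varepsilon\le7\omega\Gamma\varepsilon$.
\end{proof}

\subsection{Semidefinite optimization}
Now let $x,s,c$ be symmetric matrices of order $r$, and let $n=r(r+1)/2\ge m$. We use the trace inner product $\ip\cdot\cdot$ and the Frobenius norm. The symbol $A$ denotes a linear map into $\Real^m$, and $x\ge0$ means that $x$ is positive semidefinite.

When $m$ is proportional to $r^2$, the normal matrix has $\Theta(r^4)$ entries. Running CG inside a short-step method avoids storing it and gives $O(r^{2.5}L)$ products. For the next theorem we also allow scalar square roots and exponentials, and exact spectral decompositions of order $r$ in $O(r^2)$ storage.

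\begin{theorem}\label{thm_sdp}
Suppose that the semidefinite pair \eqref{eq_lop} has an optimal solution with zero duality gap that satisfies Assumption~\ref{ass}. In the model just described, a randomized method finds, with probability at least $3/4$, a point with $x,s\succeq0$, $\ip xs=0$ and $\norm{(r_b,r_c)}\le\zeta$. It uses $O(r^2)$ storage. It performs $O(r^2L\log(rL))$ products, spectral decompositions and multiplications of matrices of order $r$, and $O(r^4L\log^2(rL))$ further operations.
\end{theorem}
\begin{proof}
We list the changes to the method and verify each step that used the orthant.

\emph{Regularization.} Problem \eqref{eq_lcp} is the optimality system for minimizing a strongly convex quadratic over the semidefinite cone, so it has a unique solution. The proofs of \eqref{eq_size} and Lemma~\ref{lem_reg} are unchanged, with $z_\pm$ the projections of $\pm z$ onto the cone. We pad \eqref{eq_lcp} so that $r$ is a power of two, letting $Q$ act as the identity and $q$ vanish on the new entries. We keep the parameters \eqref{eq_par}, but now put $N=8r$.

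\emph{Scaling.} We store a factor $E$ with $x^k=EE^\top$, starting from $E=\Gamma^{3/2}I$. We substitute $u=E^{-1}xE^{-\top}$ and $v=E^\top sE/\mu_k$. Then
\[
\tilde Q(u)=E^\top Q(EuE^\top)E/\mu_k,\qquad\tilde q=E^\top qE/\mu_k,\qquad\ip xs=\mu_k\ip uv .
\]
The bound \eqref{eq_beta} holds with $\tr x^k$ in place of $e^\top x^k$. The invariant \eqref{eq_inv} becomes $\tr u^\sharp+\tr v^\sharp\le N$. It holds initially by \eqref{eq_size}, and it bounds the nuclear norm of $z^\sharp$ by $N$.

We apply $u(\cdot)$ and $v(\cdot)$ to eigenvalues. By \eqref{eq_prod}, $\ip{u(z)}{v(z)}\le2r$ and $v(z)\succeq u(z)^{-1}$. Lemma~\ref{lem_energy} thus holds with $2r$ in place of $2n$ and the nuclear norm in place of $\norm\cdot_1$.

\emph{Right-hand sides.} Consider all Kronecker products of $\log_2r$ factors taken from
\[
\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad
\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
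\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
They are $r^2$ orthogonal matrices that are pairwise orthogonal in the trace inner product. Each is symmetric or skew-symmetric, so the symmetric ones form an orthogonal basis of the symmetric matrices. We draw $g$ uniformly from this basis. Then $g^2=I$, and for symmetric $a,a'$,
\begin{equation}\label{eq_pauli}
\Ex\,\ip ga\ip g{a'}=\frac rn\ip a{a'}.
\end{equation}
We run Algorithm~\ref{alg_cg} in the usual orthonormal coordinates, where $\norm\Pi\le\sqrt{r/n}\le1$. Up to a permutation, the map from coefficients to matrices is a Kronecker power of a $4\times4$ matrix. Hence $\Pi$ and $\Pi^\top$ can be applied in $O(r^2\log r)$ operations and $O(r^2)$ storage.

\emph{Weights.} Following~\cite{TRW}, we put $\Theta_t=\sum_{i<t}\alpha_ig^i$ and
\[
W_t=\tr\exp(\Theta_t)+\tr\exp(-\Theta_t),\qquad z^t=\frac{N}{W_t}\big(\exp(\Theta_t)-\exp(-\Theta_t)\big).
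\]
The nuclear norm of $z^t$ is at most $N$. The Golden--Thompson inequality states that $\tr\exp(a+a')\le\tr(\exp(a)\exp(a'))$ for symmetric $a,a'$. With $\exp(\pm\alpha_tg^t)\preceq(1+\alpha_t^2)I\pm\alpha_tg^t$, it gives
\[
W_{t+1}\le W_t\left(1+\alpha_t\ip{g^t}{z^t}/N+\alpha_t^2\right).
\]
Also $W_1=2r$, and $\ln W_{T+1}$ is at least the spectral norm of $\Theta_{T+1}$, hence at least $\ip{\Theta_{T+1}}{z^\sharp}/N$. This proves Lemma~\ref{lem_regret} in the present setting. The proof of Lemma~\ref{lem_couple} is unchanged.

\emph{Progress.} Now $10h=(r/n)\cdot r/(9N^2)$. So \eqref{eq_exp}, \eqref{eq_pauli} and Lemma~\ref{lem_energy} give
\[
\Ex_t\exp(Y_t)\le\exp\left(\frac rn\cdot\frac{3r-\Phi(z^t)}{9N^2}\right).
\]
As in Lemma~\ref{lem_mart}, with probability at least $1-1/(8K)$,
\[
\sum_t(\Phi(z^t)-3r)\le576\,nr\ln(16nK)\le rT .
\]
By operator convexity of the inverse, the average of the $v(z^t)$ is at least $\bar u^{-1}$. We update $E\gets E(\bar u/2)^{1/2}$ and $\mu_{k+1}=\mu_k/4$. The new value of $\tr u^\sharp+\tr v^\sharp$ is
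\[
2\ip{\bar u^{-1}}{u^\sharp}+2\ip{\bar u}{v^\sharp}\le\frac2T\sum_t\Phi(z^t)\le8r .
\]
This proves Proposition~\ref{prop_step}. The final estimate in Theorem~\ref{thm_main} needs only $\|u^\sharp+v^\sharp\|\le N\le8n$, which holds. Each of the $O(KT)$ steps takes $O(1)$ products, decompositions and matrix multiplications, and $O(r^2\log r)$ further operations.
\end{proof}

\section{Conclusion}\label{sec_concl}
In exact arithmetic, and given a bound on the data and on one optimal solution, a randomized matrix-free IPM solves LOPs with $\tilde O(n)$ products per digit in $O(n)$ storage. The total cost need not be the number of short steps times the cost of CG. The right-hand sides can be chosen before the iterates are known, and then one CG run serves $n$ of them.

The result is a complexity bound, and we report no numerical experiments. The entries of the scaling $D$ span at least $n$ orders of magnitude, so Algorithm~\ref{alg_cg} is not suitable for fixed-precision arithmetic. We do not know whether $n^{1.5}$ products per digit can be improved by a polynomial factor with nearly linearly many \emph{bits} of storage. We also leave open whether the method can be derandomized, and whether $\tilde O(m)$ products per digit suffice in linear storage for all $m\le n$.

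\begin{thebibliography}{99}
\bibitem{AHLL} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.}, 201:133--184, 2023.
\bibitem{BD} J.~Barlow and J.~Demmel. Computing accurate eigensystems of scaled diagonally dominant matrices. \emph{SIAM J. Numer. Anal.}, 27:762--791, 1990.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.}, 66:321--352, 2007.
\bibitem{Chubanov} S.~Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Math. Program.}, 153:687--713, 2015.
\bibitem{CLS} M.~B. Cohen, Y.~T. Lee, and Z.~Song. Solving linear programs in the current matrix multiplication time. \emph{J. ACM}, 68(1), 2021.
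\bibitem{CPS} R.~W. Cottle, J.-S. Pang, and R.~E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.
\bibitem{EGGSV} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard. Faster inversion and other black box matrix computations using efficient block projections. In \emph{ISSAC}, 2007.
\bibitem{GPV} M.~Ghadiri, R.~Peng, and S.~S. Vempala. Faster $p$-norm regression using sparsity. arXiv:2109.11537.
\bibitem{GondzioMF} J.~Gondzio. Matrix-free interior point method. \emph{Comput. Optim. Appl.}, 51:457--480, 2012.
\bibitem{GondzioIn exact} \label{unused}\end{thebibliography}
\end{document}
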